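# What the Specific Information Gain Reveals, and When It Can Be Predicted

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robot ranks viewpoints by their expected information gain. It learns the specific gain, the entropy actually removed, only afterwards. We ask what the specific gain reveals about the robot's belief, and for which beliefs it can be known in advance.

For finite maps and sensors with entire log-likelihoods, the specific gain on any set of observations of positive measure determines the posterior over distinguishable states at every observation, up to relabeling. For any scene of finite entropy, seen through any renderer in additive Gaussian noise, the gain can take a fixed value with positive probability only if the noiseless image is Gaussian.

We make the second statement quantitative when the $d$-dimensional image has second and fourth moments of the order of the noise in every direction. The least mean absolute prediction error over $K$-state maps is then $\exp(-\Theta(dK^{1/d}))$, once $K^{1/d}$ exceeds a constant. We also find the optimal rate at which a nearly predictable gain forces nearly Gaussian posterior marginals. All constants are independent of $d$.

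## I. Introduction

He, Tao, Spasojevic, Kumar and Chaudhari [1] describe active perception as a game against the *discrepancy* between the expected and the specific information gain. Their robot fits an *improvement function* that predicts the specific gain before the observation arrives. Their regret bound contains a term linear in time, which measures the error of the best predictor in a fixed class. They suggest that better classes might reduce it.

This raises a question about the quantity being predicted. The specific gain assigns one number to each possible observation. How much of the belief is encoded in this function, and how close to constant can it be? For a Gaussian process with linear Gaussian measurements it is exactly constant. One might expect many other such beliefs, because fixing the entropy puts only one constraint on each posterior.

We obtain three answers.

1. **The gain determines the posterior.** For finite maps and entire log-likelihoods, this holds up to relabeling the distinguishable states (Theorem 1). For bounded images in Gaussian noise, it holds for the posterior of the image, up to translation (Theorem 2).
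2. **In Gaussian noise, zero discrepancy requires a Gaussian image.** Theorem 3 gives a necessary and sufficient condition. It uses one observation and needs no smoothness of the belief or the renderer.
3. **The approximate version has sharp rates.** For Gaussian noise and a signal-to-noise ratio of order one in every direction, Theorem 4 gives the optimal stability rate. Theorem 5 gives the least prediction error allowed by the number of states and the dynamic range, up to constants in the exponent.

## II. Related Work

<u>Information gain and characterizations of Gaussian priors:</u> The entropy removed by a particular observation was studied by Lindley [2] and by DeWeese and Meister [3]. Its constancy in linear Gaussian models is classical, and it underlies open-loop planning for Gaussian processes [4]. We know of no earlier converse, or of a result that recovers the posterior from this quantity.

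Converses are known for other posterior summaries in Gaussian noise. A linear posterior mean forces a Gaussian prior [5], and so does a linear posterior median [6]. For scalar signals, a posterior mean within $\varepsilon$ of linear gives a prior within $O(1/\sqrt{\log(1/\varepsilon)})$ of Gaussian [7], [8]. Prescribing the mean or the median is a linear condition on the prior. Prescribing the entropy is nonlinear, and it also involves parts of the scene that the sensor cannot see.

<u>Complex zeros and finite mixtures:</u> The closest work in technique is by Zhang [9]. It uses complex zeros of the moment generating function to show that a scalar sub-Gaussian signal is Gaussian if its mean square error, or its mutual information, is analytic at zero signal-to-noise ratio. Those quantities are averages over observations, studied across noise levels. We study the dependence on the observation at one noise level.

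The passage from a zero-free region to normal approximation goes back to Cramér and Sapogov; see [10], and [11], [12] for modern forms. Lemma 4(a) is this standard argument. Exponential rates for approximating a scalar Gaussian by finite mixtures appear in [13], [14], and our rank argument in Lemma 4(c) is related to the moment matrices of [14]. Our extremal examples are lattice Gaussians, whose entropy is known to be nearly independent of their center [15]. The new link is between the specific gain and the zeros (Lemmas 1 and 2).

## III. Method

### A. Problem Formulation

Fix a time-step and a viewpoint, and condition on all past measurements. The belief about the scene $\Theta$ has a density $b$ with respect to a $\sigma$-finite measure, which is counting measure for a finite map. We assume $\mathbb E|\log b(\Theta)|<\infty$.

Let $H$ be the entropy of the belief. Let $h(y)$ be the entropy of the posterior given by Bayes' formula after observing $Y=y\in\mathbb R^d$. The specific gain is
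$$r^*(y)=H-h(y).$$
The expected gain is $r=\mathbb E\,r^*(Y)$, and the discrepancy is $r-r^*(y)$.

An improvement function must commit to its output before it sees $Y$. When $Y$ follows the robot's model, its expected absolute loss is therefore at least the **irreducible error**
$$\lambda=\inf_{a\in\mathbb R}\mathbb E\,|r^*(Y)-a|. \tag{1}$$

We consider two models.

**Model F (finite map).** The scene has finitely many states, each of positive probability. The likelihood is $w_0(y)e^{g_\theta(y)}$, where $w_0>0$ and each $g_\theta$ is real on $\mathbb R^d$ and entire on $\mathbb C^d$. This includes Gaussian sensors whose mean and covariance both depend on the state. After taking logarithms of the readings, it also includes gamma, Weibull and log-normal sensors.

**Model G (Gaussian noise).** The scene space is arbitrary, and
$$Y=X+Z,\qquad X=G(\Theta).$$
The renderer $G$ is any measurable map into $\mathbb R^d$, and $Z\sim N(0,I)$ is independent of $\Theta$.

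> **Main idea.** In both models, $-r^*=\log P+Q/P$, where $P$ is the normalizer in Bayes' formula and $P,Q$ are entire. Continue this expression around a loop in a complex line. The term $Q/P$ returns to its initial value, while $\log P$ changes by $2\pi i$ for each enclosed zero. Thus
> $$-\frac1{2\pi i}\oint dr^*=\text{the number of enclosed zeros of }P.$$
> The specific gain locates the zeros of $P$, and these zeros nearly determine $P$.

### B. Extending the gain to complex observations

In Model F, group together states with the same likelihood, such as maps that differ only in occluded voxels. Call the groups $A_1,\dots,A_n$ the *visible classes*. Let $\eta_i=H(\Theta\mid\Theta\in A_i)$ be the *hidden entropy* of class $i$, and put $f_i=g_\theta+\log\Pr(A_i)$ for $\theta\in A_i$. Define
$$P=\sum_i e^{f_i},\qquad Q=\sum_i(\eta_i-H-f_i)e^{f_i}.$$
Then $\Pr(A_i\mid y)=e^{f_i(y)}/P(y)$. For $i\ne k$, the difference $f_i-f_k$ is nonconstant, since distinct likelihoods that integrate to one cannot be proportional.

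In Model G, define
$$j(x)=\mathbb E[-\log b(\Theta)\mid X=x]-H,\qquad V=\mathbb E|j(X)|.$$
A $K$-state map has $V\le 2H\le2\log K$. For $z\in\mathbb C^d$, write $z^2=\sum_i z_i^2$ and let $|z|$ be the Hermitian norm. Set
$$P(z)=\mathbb E\,e^{-(z-X)^2/2},\qquad Q(z)=\mathbb E\Big[\big(j(X)+\tfrac12(z-X)^2\big)e^{-(z-X)^2/2}\Big].$$
For $z=y+iv$ we have
$$|e^{-(z-X)^2/2}|=e^{-|y-X|^2/2+|v|^2/2}. \tag{2}$$
Hence $P$ and $Q$ are entire, and $|P(z)|\le e^{|v|^2/2}$. The density of $Y$ is $(2\pi)^{-d/2}P$. We also use
$$L(z)=e^{z^2/2}P(z)=\mathbb E\,e^{z\cdot X-|X|^2/2},\qquad \mathbb E[e^{it\cdot X}\mid y]=\frac{L(y+it)}{L(y)}. \tag{3}$$

In both models, substituting Bayes' formula into the entropy gives
$$-r^*(y)=\log P(y)+Q(y)/P(y). \tag{4}$$

## IV. Analysis

### A. Recovering the posterior from the gain

A tilde denotes a second scene. Say that two scenes have *matching gains* if $r^*-\tilde r^*$ is constant on a set of positive Lebesgue measure. By Lemma 1 in the Appendix, the difference is then constant everywhere, and
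$$P=e^{\varphi}\tilde P \tag{5}$$
for an entire function $\varphi$ that is real on $\mathbb R^d$.

**Theorem 1.** *Two scenes in Model F, possibly with different sensors and numbers of states, have matching gains if and only if their visible classes can be put in bijection so that*
$$\Pr(A_i\mid y)=\Pr(\tilde A_i\mid y)\quad\text{for all }i,y,$$
*and $\eta_i-\tilde\eta_i$ does not depend on $i$. In particular, if there are at least two visible classes, every level set of $r^*$ has measure zero.*

*Proof.* Borel's theorem [16, Ch. VII] states that exponentials of finitely many entire functions with pairwise nonconstant differences are linearly independent over $\mathbb C$. It extends from $\mathbb C$ to $\mathbb C^d$ by restriction to a line on which the differences remain nonconstant.

Equation (5) reads $\sum_i e^{f_i}=\sum_k e^{\tilde f_k+\varphi}$. No two terms on the same side are proportional, so Borel's theorem pairs each term on the left with an equal term on the right. The posteriors therefore agree. Constancy of $h-\tilde h=a$ now says that $\sum_i(\eta_i-\tilde\eta_i-a)e^{f_i}=0$, so every coefficient vanishes.

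The converse is the chain rule for entropy. For the last claim, compare with a one-state scene. ∎

**Theorem 2.** *Suppose two scenes in Model G have matching gains. Then $\varphi$ in (5) is a polynomial of degree at most two. Suppose in addition that either*

*(a) $X$ and $\tilde X$ are bounded, or*

*(b) $d=1$, the scenes are $X$ and $\tilde X$ themselves with Lebesgue reference measure, and $h=\tilde h$ on a set of positive measure.*

*Then there is a vector $a$ such that $X$ and $\tilde X+a$ have the same posterior law at every $y$.*

*Proof.* On each complex line through the origin, $P$ and $\tilde P$ have order at most two and have the same zeros. By Hadamard's factorization theorem, $\varphi$ has degree at most two on each such line. Its homogeneous parts of higher degree therefore vanish.

Under (a), $L$ and $\tilde L$ have order at most one. The same argument makes $\varphi$ affine, and (3) gives the conclusion.

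Under (b), write $\varphi(y)=\alpha y^2/2+ay+a_0$. Exchanging the scenes if necessary, assume $\alpha\ge0$. By (3), the posterior of $X$ is that of $\tilde X$ convolved with $N(\alpha y+a,\alpha)$. Both entropies are finite by (4). If $\alpha>0$, the entropy power inequality gives $h(y)>\tilde h(y)$ for all $y$. Hence $\alpha=0$. ∎

### B. Scenes with zero discrepancy

**Theorem 3.** *In Model G, the following are equivalent.*

1. *$r^*$ is constant on a set of positive measure.*
2. *The discrepancy is zero for every observation.*
3. *$X\sim N(\mu,S)$ for some possibly singular $S$, and $j(X)-\frac12(X-\mu)^\top S^+(X-\mu)$ is almost surely constant. Here $S^+$ is the pseudoinverse.*

*Proof.* Statement 2 implies statement 1. Assume statement 1, and compare with the one-state scene $\tilde X=0$. Lemma 1 gives statement 2. By Theorem 2, the density of $Y$ is the exponential of a quadratic. Thus $Y$ is Gaussian, and dividing characteristic functions shows that $X$ is Gaussian.

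Now let $X\sim N(\mu,S)$, and put $j_0(x)=\frac12(x-\mu)^\top S^+(x-\mu)$. Regard $X$ itself as a scene, with Lebesgue measure on its affine support. This scene has constant gain, and its function $j$ equals $j_0$ up to a constant. Subtracting the two instances of (4) gives
$$-r^*(y)=\text{const}+\mathbb E[(j-j_0)(X)\mid y].$$
The last term is identically $a$ exactly when the finite signed measure $(j-j_0-a)\,d\mathrm{Law}(X)$ has zero convolution with the Gaussian density. By Fourier transformation, this holds exactly when the measure is zero. ∎

So if the image is nonconstant and either bounded or countably valued, every prediction of the specific gain is wrong with probability one. The next two subsections quantify the error.

### C. Scenes with small discrepancy

We now work in Model G and fix $\kappa\ge4$. Call the view **$\kappa$-regular** if, for every real unit vector $u$,
$$\mathbb E\langle u,X-\mathbb EX\rangle^2\ge1/\kappa,\qquad \mathbb E\langle u,X-\mathbb EX\rangle^4\le\kappa. \tag{6}$$
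Directions in which $X$ is constant do not affect the posterior and can be discarded first. From here on, $c$ and $C$ denote positive constants that depend only on $\kappa$ and may change between occurrences.

**Theorem 4.** *Let the view be $\kappa$-regular with $\lambda>0$, and suppose*
$$\Lambda:=\log\frac1{\lambda(1+V)}\ge Cd.$$
*For every $y$ with $|y-\mathbb EX|\le c\sqrt\Lambda$ and every unit vector $u$, the posterior law of $\langle u,X\rangle$ is within Kolmogorov distance $C/\sqrt\Lambda$ of the normal law with the same mean and variance.*

*The rate is optimal in every dimension. There are finite maps with $4$-regular views and arbitrarily large $\Lambda$ for which, in some direction, the distance is at least $c/\sqrt\Lambda$ at all these $y$.*

*Proof.* Apply Lemma 2 with $R^2=\Lambda/C_1$, and then Lemma 4(a).

For optimality, take the scene of Lemma 5 with parameter $R$. It has $\Lambda\ge cR^2$, and $\lambda>0$ by Theorem 3. One projection of $X$ lies in a coset of $(2\pi/R)\mathbb Z$. By Lemma 3, its posterior variance is at most $2$ at the observations considered. Chebyshev's inequality then gives an atom of mass at least $c/R\ge c/\sqrt\Lambda$. The distance to any continuous law is at least half this mass. ∎

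### D. The least prediction error of a map

**Theorem 5.** *Let $M=\min\{dK^{1/d},D^2\}$, where one of $K,D$ may be infinite.*

*(a) If the view is $\kappa$-regular, $X$ takes at most $K$ values, and $|X-\mathbb EX|\le D$, then*
$$\lambda(1+V)\ge e^{-CM}.$$

*(b) If $M\ge Cd$, there is a finite map with at most $K$ states that satisfies these hypotheses and has*
$$\lambda(1+V)\le e^{-cM}.$$

*In particular, for $K^{1/d}\ge C$, the infimum of $\lambda$ over maps with at most $K$ states and $\kappa$-regular views lies between $e^{-CdK^{1/d}}$ and $e^{-cdK^{1/d}}$.*

*Proof.* By (6), $M\ge d/\kappa$. Take $R^2$ to be a sufficiently large constant multiple of $M$. By Lemma 4(b,c), $P$ must have a zero within distance $R$ of $\mathbb EX$. Lemma 2 then gives (a).

For (b), use Lemma 5 with $R^2=M/4$. That scene has at most $(M/d)^d\le K$ states, and $|X-\mathbb EX|\le2R\le D$.

The last statement follows from $1+V\le1+2\log K\le e^{2dK^{1/d}}$. ∎

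**Remark 1.** Consider an exactly Bayesian robot over $T$ steps. Suppose each view is $\kappa$-regular and depends on at most $n$ binary voxels, which are independent of the remaining voxels under the current belief. This can happen when the robot keeps entering unexplored space. Each gain is then that of a map with at most $2^n$ states. By (1) and Theorem 5, any predictions $\hat r_t$ made before the observations satisfy
$$\mathbb E\sum_{t=1}^T|\hat r_t-r_t^*|\ge T\exp(-Cd\,2^{n/d}).$$
On such missions, no class of improvement functions makes the total estimation loss in [1] sublinear. This is a bound on estimation loss, and it does not by itself bound the regret of viewpoint selection.

## V. Validation on Examples

The following closed-form examples illustrate the mechanism and test the hypotheses.

### A. One voxel

Let $X=\pm1$ with equal probability. Then
$$P(z)=e^{-(1+z^2)/2}\cosh z,\qquad r^*(y)=y\tanh y-\log\cosh y.$$
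The gain has branch points at $i\pi(n+\frac12)$, which are exactly the zeros of $P$.

If instead $X=\pm s$, then $r^*(Y)$ is bounded. It tends to $0$ as $s\to0$ and to $\log2$ as $s\to\infty$, in probability. Thus $\lambda\to0$ in both limits, and neither inequality in (6) can be dropped from Theorem 5.

### B. The translation in Theorem 2

Let $X\in\{0,1\}$ have prior log-odds $\ell$ for the larger value. Let $\tilde X\in\{-2\ell,1-2\ell\}$ have prior log-odds $-\ell$. The prior entropies agree, and both posterior log-odds equal $\ell+y-\frac12$. Hence $r^*=\tilde r^*$, and the translation cannot be removed.

### C. Other sensors

Real analyticity cannot replace entireness in Theorem 1. Fix $h_0\in(\log2,\log3)$. The distributions on three states with entropy $h_0$ form a closed real-analytic curve $\gamma$ inside the simplex. Parametrize it by the polar angle about the uniform distribution. By symmetry, each coordinate $\gamma_i$ has mean $1/3$ over a period.

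Let $p$ be the density of $N(0,1)*\mathrm{Unif}[0,2\pi]$, which is uniform modulo $2\pi$. The functions $3\gamma_i(y)p(y)$ are then positive real-analytic likelihoods. Under the uniform belief the posterior is $\gamma(y)$, so $r^*\equiv\log3-h_0>0$.

Finiteness is also needed in Theorem 1. In the standard conjugate model, let $e^\Theta$ and $E$ be independent unit exponentials, and let $Y=\Theta-\log E$. The log-likelihood $\theta-y-e^{\theta-y}$ is entire. The posterior is proportional to $\exp(2\theta-e^\theta(1+e^{-y}))$, a translate of one fixed density. The gain is again constant.

## VI. Conclusion

For a finite map with entire log-likelihoods, the specific gain as a function of the observation encodes the whole posterior over visible classes. In Gaussian noise it can be known in advance only when the image is Gaussian. For regular views, lattice Gaussian maps attain the smallest possible prediction error, up to constants in the exponent.

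Two questions remain. The first is the exact constant in Theorem 5. The second is how much can be recovered from the *distribution* of $r^*(Y)$ alone, since the learner of [1] records gains without the observations that produced them.

## Appendix

**Lemma 1.** *In either model, if two scenes have matching gains, then $r^*-\tilde r^*$ is constant on $\mathbb R^d$ and (5) holds.*

*Proof.* By (4), the difference is real-analytic. It is constant on a set of positive measure, hence everywhere. Put $U=P/\tilde P$ and $B=\tilde Q/\tilde P-Q/P$. Differentiating gives $\nabla U/U=\nabla B$ on $\mathbb R^d$, and therefore as an identity of meromorphic functions on $\mathbb C^d$.

Restrict to a complex line on which $P\tilde P\not\equiv0$. The derivative of a meromorphic function has zero residues. So $U'/U$ has zero residues, and $U$ has neither zeros nor poles on this line.

Given $z_0\in\mathbb C^d$, choose such a line through $z_0$, and a circle in it around $z_0$ on which $P\tilde P\ne0$. The maximum principle on nearby parallel discs bounds $U$ and $1/U$ near $z_0$. By Riemann's extension theorem, $U$ is entire and zero-free. Since $U>0$ on $\mathbb R^d$, it has an entire logarithm that is real there. ∎

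In Lemmas 2–4 the view is $\kappa$-regular, and we translate so that $\mathbb EX=0$. Jensen's inequality and (6) give
$$P(0)\ge e^{-\mathbb E|X|^2/2}\ge e^{-\sqrt\kappa\,d/2}. \tag{7}$$

**Lemma 2.** *There is $C_1=C_1(\kappa)$ such that, if $R^2\ge d$ and $\lambda(1+V)\le e^{-C_1R^2}$, then $P$ has no zero in $\{z\in\mathbb C^d:|z|\le R\}$.*

*Proof.* Fix a unit vector $\omega\in\mathbb C^d$, and let $\partial=\sum_i\omega_i\partial_i$. Define the entire function
$$W=P\,\partial P+P\,\partial Q-Q\,\partial P.$$
On $\mathbb R^d$ it equals $-P^2\partial r^*$. We bound its Fourier transform in two ways.

First, absorbing polynomial factors into (2) gives, for $z=y+iv$,
$$|P|+|\partial P|\le Ce^{|v|^2}\,\mathbb E\,e^{-|y-X|^2/4},$$
$$|Q|+|\partial Q|\le Ce^{|v|^2}\,\mathbb E\big[(1+|j(X)|)e^{-|y-X|^2/4}\big].$$
Thus $\int|W(y+iv)|\,dy\le C^d(1+V)e^{2|v|^2}$. Also $W\to0$ as $|y|\to\infty$, uniformly for bounded $v$. Shifting the contour in $\widehat W(\xi)=\int W(y)e^{-i\xi\cdot y}dy$ to $v=-\xi/4$ yields
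$$|\widehat W(\xi)|\le C^d(1+V)e^{-|\xi|^2/8}. \tag{8}$$

Second, let $a$ be a median of $r^*(Y)$ and put $F=P(a-r^*)$ on $\mathbb R^d$. Then
$$\|F\|_1=(2\pi)^{d/2}\lambda,\qquad W=\partial(PF)-2F\,\partial P.$$
Since $|P|\le1$ and $|\partial P|\le1$ on $\mathbb R^d$,
$$|\widehat W(\xi)|\le(|\xi|+2)(2\pi)^{d/2}\lambda. \tag{9}$$

The geometric mean of (8) and (9) is at most $C^d\sqrt{\lambda(1+V)}\,e^{-|\xi|^2/32}$. Fourier inversion, continued analytically, gives
$$|W(y+iv)|\le C^d\sqrt{\lambda(1+V)}\,e^{8|v|^2}. \tag{10}$$

We use the following consequence of the minimum modulus theorem [17, Ch. I, Thm. 11]. There is an absolute constant $A$ such that, for every entire $f$ with $f(0)=1$ and every $R>0$, some $R'\in[R,2R]$ satisfies
$$\min_{|\zeta|=R'}\log|f(\zeta)|\ge-A\log\max_{|\zeta|=4eR}|f(\zeta)|.$$
Apply it to $P(\zeta\omega)/P(0)$. By (2), (7) and $R^2\ge d$, we get $|P(\zeta\omega)|\ge e^{-CR^2}$ on $|\zeta|=R'$.

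Since $W/P^2=\partial P/P+\partial(Q/P)$, the number of zeros of $P(\zeta\omega)$ inside this circle is
$$\frac1{2\pi i}\oint_{|\zeta|=R'}\frac{W(\zeta\omega)}{P(\zeta\omega)^2}\,d\zeta.$$
By (10), this integer has modulus at most $e^{CR^2}\sqrt{\lambda(1+V)}$. For large $C_1$ it is therefore zero. Since $\omega$ was arbitrary, the ball is zero-free. ∎

**Lemma 3.** *Let $\sigma=1/(4(1+\kappa))$. There is $C_2=C_2(\kappa)\ge1$ such that the following holds. Suppose $R^2\ge C_2d$ and $P$ has no zero in $|z|\le R$. Let $\psi=\log L$ be the branch that is real at real points. Then, on a complex ball $|z|\le\rho$ with $\rho=cR$,*
$$\|\nabla^3\psi(z)\|\le C/R,\qquad \sigma I\preceq\operatorname{Re}\nabla^2\psi(z)\preceq2I. \tag{11}$$
*Here the norm is that of a trilinear form.*

*Proof.* By (2) and (7), $\operatorname{Re}(\psi(z)-\psi(0))\le CR^2$ for $|z|\le R$. The Borel–Carathéodory inequality on lines through the origin gives $|\psi(z)-\psi(0)|\le CR^2$ for $|z|\le R/2$. Apply Cauchy's estimate to $\psi(z+\zeta_1\omega_1+\zeta_2\omega_2+\zeta_3\omega_3)$, with unit vectors $\omega_i$ and $|\zeta_i|\le R/8$. Writing $\Sigma=\nabla^2\psi(0)$, we obtain
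$$\|\nabla^3\psi(z)\|\le C/R,\qquad\|\nabla^2\psi(z)-\Sigma\|\le C|z|/R\qquad(|z|\le R/8). \tag{12}$$
It remains to prove $2\sigma I\preceq\Sigma\preceq I$, since (11) then follows for small $c$.

Let $\delta>0$ be small, depending only on $\kappa$. Let $B$ be the real ball of radius $\sqrt{(1+\sqrt\kappa)d/\delta}$ about the origin. Markov's inequality gives $\Pr(Y\notin B)\le\delta$. For large $C_2$, (12) gives $\|\nabla^2\psi-\Sigma\|\le\delta$ on $B$.

*Upper bound.* For real $y$, we have $\nabla^2\psi(y)=\operatorname{Cov}(X\mid y)$. Fix a real unit vector $u$, and put $s=\mathbb E\langle u,X\rangle^2\in[1/\kappa,\sqrt\kappa]$. Comparison with the best linear estimator based on $\langle u,Y\rangle$ gives
$$(1-\delta)(u^\top\Sigma u-\delta)\le\mathbb E\operatorname{Var}(\langle u,X\rangle\mid Y)\le\frac s{1+s}\le\frac{\sqrt\kappa}{1+\sqrt\kappa}.$$
For small $\delta$, this implies $\Sigma\preceq(1-2\delta)I$.

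*Lower bound.* The Brascamp–Lieb inequality [18] implies that a probability density $e^{-U}$ on a convex set, with $\nabla^2U\succeq A$ for a fixed matrix $A\succ0$, has covariance at most $A^{-1}$. The law of $Y$ conditioned on $B$ has $U=|y|^2/2-\psi(y)+\text{const}$. We may therefore take $A=(1-\delta)I-\Sigma$.

Let $u$ be a unit eigenvector of $\Sigma$ with eigenvalue $\alpha$. Since $\mathbb E\langle u,Y\rangle^4\le C$, the Cauchy–Schwarz inequality gives the first bound in
$$1+\frac1\kappa-C\sqrt\delta\le\operatorname{Var}(\langle u,Y\rangle\mid Y\in B)\le\frac1{1-\delta-\alpha}.$$
The resulting lower bound on $\alpha$ tends to $1/(1+\kappa)=4\sigma$ as $\delta\to0$. Hence $\alpha\ge2\sigma$ for small $\delta$. ∎

**Lemma 4.** *Under the hypotheses of Lemma 3:*

*(a) For real $|y|\le\rho/2$ and unit $u$, the posterior of $\langle u,X\rangle$ is within Kolmogorov distance $C/R$ of the normal law with the same mean and variance.*

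*(b) If $|X|\le D$, then $R\le CD$.*

*(c) If $X$ takes at most $K$ values, then $R^2\le CdK^{1/d}$.*

*Proof.* (a) Let $\chi(t)=e^{\psi(y+itu)-\psi(y)}$ be the posterior characteristic function, and let $\chi_0$ be that of the matching normal law. Put $t_0=\rho/2$. By (11) and Taylor's formula, for $|t|\le t_0$ their logarithms differ by at most $C|t|^3/R$, and both have real part at most $-\sigma t^2/2$. Hence
$$|\chi(t)-\chi_0(t)|\le C|t|^3e^{-\sigma t^2/2}/R.$$
The normal density is at most $(2\pi\sigma)^{-1/2}$. Esseen's smoothing inequality [19, §XVI.3] bounds the distance by
$$\frac1\pi\int_{-t_0}^{t_0}\frac{|\chi(t)-\chi_0(t)|}{|t|}\,dt+\frac{24}{\pi t_0\sqrt{2\pi\sigma}}\le\frac CR.$$

(b) The posterior mean $\nabla\psi(y)$ has norm at most $D$. Thus, for a real unit vector $u$,
$$2D\ge\langle u,\nabla\psi(\rho u)-\nabla\psi(0)\rangle\ge\sigma\rho.$$

(c) The functions $e_z(x)=e^{z\cdot x-|x|^2/4}$ lie in the complex space $L^2(\mathrm{Law}(X))$, which has dimension at most $K$. They satisfy $\langle e_z,e_w\rangle=L(z+\bar w)$.

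For $|z|,|w|\le\rho/2$, write $a=\operatorname{Re}(z+w)$ and $z-w=s+it$ with real vectors $s,t$. Then
$$\log\frac{|\langle e_z,e_w\rangle|}{\|e_z\|\|e_w\|}=\big[\operatorname{Re}\psi(a+it)-\psi(a)\big]-\Big[\frac{\psi(a+s)+\psi(a-s)}2-\psi(a)\Big].$$
By (11), this is at most $-\sigma(|t|^2+|s|^2)/2=-\sigma|z-w|^2/2$.

Choose a maximal $\tau$-separated subset of the ball $|z|\le\rho/2$, where $\tau=A\sqrt d$. Comparing volumes in $\mathbb R^{2d}$ shows that it has at least $(\rho/(2\tau))^{2d}$ points. It also shows that at most $(2n+3)^{2d}$ of them lie within distance $(n+1)\tau$ of a given one.

In the Gram matrix of the normalized $e_z$, the absolute values of the off-diagonal entries in each row therefore sum to at most
$$\sum_{n\ge1}\big[(2n+3)^2e^{-\sigma A^2n^2/2}\big]^d.$$
This is less than one for a large $A=A(\kappa)$. The matrix is then strictly diagonally dominant, hence nonsingular. So $K\ge(\rho/(2\tau))^{2d}$, which gives $\rho^2\le4A^2dK^{1/d}$. ∎

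**Lemma 5.** *If $R^2\ge Cd$, there is a finite scene $\Theta=X$ with at most $(eR^2/d)^d$ states and a $4$-regular view such that $|X|\le R$ and $\lambda(1+V)\le e^{-cR^2}$. For some unit vector $u$, the projection $\langle u,X\rangle$ lies in a coset of $(2\pi/R)\mathbb Z$. The constants are absolute.*

*Proof.* *Construction.* By the Minkowski–Hlawka theorem [20], there is a lattice sphere packing of density at least $2^{-d}$. Scale its lattice $\Gamma$ to have minimum distance $R$. Its covolume is then at most $\operatorname{vol}(B_R)$, where $B_R$ is the real ball of radius $R$. The lattice
$$\mathcal L=\{x:\xi\cdot x\in2\pi\mathbb Z\text{ for all }\xi\in\Gamma\}$$
has covolume $v\ge(2\pi)^d/\operatorname{vol}(B_R)$.

Averaging over translates gives a vector $a$ for which $\mathcal A=(\mathcal L+a)\cap B_R$ satisfies
$$|\mathcal A|\le\operatorname{vol}(B_R)^2/(2\pi)^d\le(eR^2/d)^d.$$
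Give $x\in\mathcal A$ probability proportional to $e^{-|x|^2/2}$. The set is nonempty by (14) below. The direction of a shortest vector of $\Gamma$ has the stated projection property.

*Sums over $\mathcal A$.* Let $f(x)=g(x-m)e^{-\beta|x-m|^2}$, where $\beta\in[1/4,1]$ and $g(x)$ is $|x|^2$ or $\langle u,x\rangle^k$, with $|u|=1$ and $0\le k\le4$. Differentiating the Gaussian Fourier transform gives $|\hat f(\xi)|\le C^de^{-|\xi|^2/8}$. At most $(2n+3)^d$ points of $\Gamma$ have norm at most $(n+1)R$. Poisson summation and $R^2\ge Cd$ therefore give
$$\Big|v\sum_{\mathcal L+a}f-\int f\Big|\le C^d\sum_{n\ge1}(2n+3)^de^{-n^2R^2/8}\le e^{-cR^2}. \tag{13}$$

Suppose also that $\beta\ge1/2$ and $|m|\le R/2$. Outside $B_R$ we then have $|f(x)|\le Ce^{-R^2/32}e^{-|x-m|^2/4}$. Summing this bound with the help of (13), and decreasing $c$, we obtain
$$\Big|v\sum_{\mathcal A}f-\int f\Big|\le e^{-cR^2}. \tag{14}$$

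*Regularity.* Take $\beta=1/2$ and $m=0$ in (14). The first four moments of each $\langle u,X\rangle$ are within $Ce^{-cR^2}$ of those of $N(0,1)$. So the view is $4$-regular.

*Prediction error.* The posterior is proportional to $e^{-|x-y/2|^2}$ on $\mathcal A$. For $|y|\le R$, (14) gives
$$h(y)=\log\sum_{x\in\mathcal A}e^{-|x-y/2|^2}+\mathbb E\big[|X-y/2|^2\mid y\big]=\log\frac{\pi^{d/2}}v+\frac d2+O(de^{-cR^2}).$$
By (13) and (14),
$$\mathbb E\,e^{|Y|^2/8}\le\mathbb E\,e^{|X|^2/4}\;\mathbb E\,e^{|Z|^2/4}\le C^d,$$
so $\Pr(|Y|>R)\le C^de^{-R^2/8}$. Finally, $0\le h\le\log|\mathcal A|\le R^2$ and $V\le2R^2$. Using the prediction $r^*(0)$ in (1), we get
$$\lambda(1+V)\le(1+2R^2)\big(Cde^{-cR^2}+R^2C^de^{-R^2/8}\big).$$
After decreasing $c$ once more, this is at most $e^{-cR^2}$ for $R^2\ge Cd$. ∎
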